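# Fast Convergence of the Glauber Dynamics on $\mathbb Z^d$: Linear Response and Unequal Activities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the hard-core model on $\mathbb Z^d$, $d\ge2$, with activity $\lambda_e$ at even vertices and $\lambda_o$ at odd vertices. For all activities, equal or not, we show that the Glauber dynamics on even tori with $n$ vertices mixes in $O(n\log n)$ steps if and only if the model obeys linear response. This means that the Gibbs measure is unique, its covariances are summable, and their sums give the derivatives of the densities with respect to the logarithms of the activities. We then apply the method to the conjecture of van den Berg and Steif that the Gibbs measure is unique whenever $\lambda_e\ne\lambda_o$. For all large $d$ we prove uniqueness, exponential decay of boundary effects and $O(n\log n)$ mixing on even tori whenever one activity exceeds the other by a factor of at least $1+d^{-1/40}$. The size of the activities is unrestricted. We do not settle the conjecture for ratios arbitrarily close to $1$.

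## 1 Introduction

Call a vertex of $\mathbb Z^d$ even or odd according to the sum of its coordinates. Give it activity $\lambda_v=\lambda_e>0$ or $\lambda_v=\lambda_o>0$ accordingly. On the torus of even side $L\ge4$, with $n=L^d$ vertices, the hard-core measure gives each independent set $\sigma$ probability

$$\frac1Z\prod_{v\in\sigma}\lambda_v .$$

The Glauber dynamics moves from $\sigma$ as follows.

- Pick a uniformly random vertex $v$ and a coin with heads probability $\lambda_v/(1+\lambda_v)$.
- If the coin shows heads and no neighbor of $v$ is occupied, make $v$ occupied.
- Otherwise make $v$ vacant.

Its mixing time $\tau$ is the number of steps needed to come within variation distance $1/4$ of the hard-core measure from every start. The constant in a bound $\tau=O(n\log n)$ may depend on $d,\lambda_e,\lambda_o$.

Luby and Vigoda [16] proved such a bound on $\mathbb Z^d$ for equal activities below $1/(d-1)$. They also discussed the relation between fast convergence and the absence of a phase transition. We make this relation exact, in every dimension and at all activities.

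Write $\xi_v$ for the indicator that $v$ is occupied. We say that *linear response* holds at $(\lambda_e,\lambda_o)$ if the Gibbs measure $\mu$ on $\mathbb Z^d$ is unique there, $\sum_w|\mathrm{Cov}_\mu(\xi_v,\xi_w)|<\infty$ for every $v$, and at this point

$$\frac{\partial\,\mu^\pm(\xi_v)}{\partial\log\lambda_e}=\sum_{w\text{ even}}\mathrm{Cov}_\mu(\xi_v,\xi_w),\qquad \frac{\partial\,\mu^\pm(\xi_v)}{\partial\log\lambda_o}=\sum_{w\text{ odd}}\mathrm{Cov}_\mu(\xi_v,\xi_w).$$

Here $\mu^+$ and $\mu^-$ are the Gibbs measures obtained from even and odd boundary conditions. These two identities hold automatically on every finite graph.

Our first result, Theorem 5, is that $\tau=O(n\log n)$ on even tori exactly when linear response holds. It is also equivalent to a summable bound on the covariances on tori, uniform over nearby pairs of activities. Thus any such bound improves itself to an exponential one.

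Our second result, Theorem 7, is that these properties hold for all large $d$ whenever the ratio of the larger activity to the smaller is at least $1+d^{-1/40}$.

### 1.1 Related Work on Sampling

On general bounded-degree graphs, Weitz [23] proved correlation decay below the uniqueness threshold of the regular tree. The spectral independence method [2, 6] gives $O(n\log n)$ mixing in that range. Chen, Liu and Yin [7] treat bipartite graphs with two activities under a tree uniqueness condition. For any fixed ratio of the activities, however, the $2d$-regular tree has several Gibbs measures once both exceed a large multiple of $1/d$. Theorem 7 therefore lies well outside the range of these results.

Spectral independence asks for a covariance bound under every pinning of vertices. Theorem 5 needs no pinnings. In exchange it needs a summable envelope for the covariances, and it concerns lattices only.

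For monotone lattice systems, Aizenman and Holley [1] and Martinelli and Olivieri [17] related fast convergence to exponential decay of the worst-case effect of a boundary. The new step here is to derive that decay from linear response. For the Ising ferromagnet in zero field, Simon [22] showed that summable correlations decay exponentially, using correlation inequalities that are not available for the hard-core model.

### 1.2 Infinite Volume Gibbs Measure

With equal and large activities there are several Gibbs measures. See [13, 24] for recent work on where this begins in high dimensions.

Van den Berg and Steif [4] conjectured that unequal activities always give uniqueness. Häggström [14] proved this for $d=2$ by a planar argument. For $d\ge3$, uniqueness has been obtained in parts of the parameter range by Peled and Spinka [20] and through Pirogov–Sinai theory [5]. These works concern activities far above the critical scale $1/d$. For ratios of at least $1+d^{-1/40}$, Theorem 7 covers all activities, including those at the critical scale.

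Our proof compares two independent samples, as in the disagreement percolation of [3, 4]. We perturb their activities in opposite directions. The sharpness argument of Duminil-Copin, Raoufi and Tassion [9] shows that, unless boundary effects decay exponentially, a perturbation of size $t$ creates an infinite disagreement cluster with density of order at least $t$. An exact identity shows that this density is a part of the response which the covariances do not account for. Dereudre and Houdebert [8] earlier applied the decision tree method to the related Widom–Rowlinson model.

## 2 Machinery

### 2.1 Background

From now on $a=\lambda_e$, $b=\lambda_o$ and $\Delta=2d$. Put $s_v=\xi_v$ for even $v$ and $s_v=1-\xi_v$ for odd $v$. We order configurations coordinatewise by $s$.

Let $\Lambda_r(v)$ be the cube of $\ell^\infty$-radius $r$ about $v$. For a cube $\Lambda$, let $\partial\Lambda$ be the set of its vertices having a neighbor outside it. The hard-core measure on $\Lambda$ with the odd vertices of $\partial\Lambda$ forbidden is denoted $\mu^+_\Lambda$. Forbidding the even ones gives $\mu_\Lambda^-$. The effect of the boundary is measured by

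$$\beta(r)=\max_v\left[\mu^+_{\Lambda_r(v)}(s_v)-\mu^-_{\Lambda_r(v)}(s_v)\right].$$

We use the following standard facts [4, 12].

- Hard-core measures on cubes and even tori are positively associated in the variables $s_v$. They increase stochastically with the boundary condition and with $a$, and decrease with $b$.
- As $\Lambda$ grows, $\mu_\Lambda^+$ decreases to $\mu^+$ and $\mu_\Lambda^-$ increases to $\mu^-$. These limits are invariant under even translations, and every Gibbs measure lies between them. When they coincide, the torus measures converge to them.
- Along each of the curves $(ae^t,b)$, $(a,be^t)$ and $(ae^t,be^{-t})$, uniqueness fails for at most countably many $t$. Indeed the pressure is convex in $t$, and uniqueness holds wherever it is differentiable.

We also use an inequality of Newman [18]. Suppose that the $0/1$ variables $\zeta_i$ are positively associated. Suppose that changing $\zeta_i$ changes $F$ by at most $k_i$ and $F'$ by at most $k_i'$. Then

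$$|\mathrm{Cov}(F,F')|\le\sum_{i,j}k_ik'_j\,\mathrm{Cov}(\zeta_i,\zeta_j).\tag{1}$$

This follows by applying association to the increasing functions $\sum k_i\zeta_i\pm F$ and $\sum k_i'\zeta_i\pm F'$.

Finally we need the extension of the inequality of O'Donnell, Saks, Schramm and Servedio [19] to dependent variables. A decision tree reads coordinates one at a time, choosing each on the basis of the values already seen.

**Theorem 1 [9, Theorem 1.1]** *Let $E$ be finite, and let $\omega\in\{0,1\}^E$ have a strictly positive law satisfying the FKG lattice condition. Let $A$ be an increasing event. Suppose that a decision tree determines whether $A$ occurs and reads $\omega_x$ with probability $R_x$. Then*

$$\Pr(A)(1-\Pr(A))\le\sum_{x\in E}R_x\,\mathrm{Cov}(1_A,\omega_x).$$

### 2.2 Coupling

We use the identity coupling, in which all copies of the chain use the same vertices and coins. It preserves the order. The next lemma is essentially due to [1, 17]. We include a proof which allows hard constraints.

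**Lemma 2** *The following are equivalent.*

1. *$\tau=O(n\log n)$ on even tori.*
2. *For some $\gamma>0$, we have $\tau\le nL^{1-\gamma}$ for infinitely many even $L$.*
3. *$\beta(r)\le Ce^{-cr}$ for some $C,c>0$ and all $r$.*

*When they hold, the bound in (3) holds uniformly in a neighborhood of $(a,b)$.*

**Proof.** Update each vertex of $\mathbb Z^d$ at rate $1$ in continuous time. Let $X^+$ and $X^-$ start from the sets of all even and all odd vertices. Put

$$\rho(t)=\max_v\Pr\big(X_t^+(v)\ne X^-_t(v)\big).$$

This function is nonincreasing.

For the state of $v$ at time $t$ to depend on anything outside $\Lambda_r(v)$, there must be $r$ successive updates along a walk ending at $v$. With $K=8\Delta$, the probability of this is at most

$$(\Delta t)^r/r!\le e^{-r}\qquad\text{for } r\ge Kt.\tag{2}$$

In particular $\rho(t)$ is continuous in $(a,b)$.

Let $\Lambda=\Lambda_r(v)$. The probability that $X^\pm$ differ somewhere in $\Lambda$ at time $t$, and also at $v$ at time $2t$, is at most $|\Lambda|\rho(t)^2$. We bound the case of agreement on $\Lambda$ at time $t$ in two ways, obtaining

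$$\rho(2t)\le|\Lambda|\rho(t)^2+e^{-r}\quad(r\ge Kt),\qquad\qquad\rho(2t)\le|\Lambda|\rho(t)^2+\beta(r).\tag{3}$$

The first bound follows from (2). For the second, couple in a stationary copy $Y$ on $\mathbb Z^d$. If $X^\pm_t$ agree on $\Lambda$, both equal $Y_t$ there. From $Y_t|_\Lambda$ run two chains $Z^\pm$ in $\Lambda$, with the outside frozen at $s=1$ and at $s=0$ respectively. On the event of agreement, they enclose $X^\pm$ on $\Lambda$ at all later times. The law of $Y_t|_\Lambda$ lies between $\mu_\Lambda^-$ and $\mu_\Lambda^+$, which are stationary for $Z^-$ and $Z^+$. So $Z^\pm$ differ at $v$ with probability at most $\beta(r)$.

Set $G(t)=(10Kt)^d(\rho(t)+e^{-t/2})$. The first bound in (3) gives $G(2t)\le G(t)^2$ for $t\ge1$. Consider the condition

$$G(t)<1\quad\text{for some }t\ge1.\tag{4}$$

It implies that $\rho$ decays exponentially, uniformly in a neighborhood of $(a,b)$.

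Assume (4). Running the chains in $\Lambda$ from $\mu_\Lambda^\pm$ and using (2) gives $\beta(r)\le\rho(r/K)+e^{-r}$. This proves statement (3) uniformly. On a torus, (2) with $r=\lfloor L/3\rfloor$ and a union bound show that all copies coalesce by time $O(\log n)$ with probability tending to $1$. This takes $O(n\log n)$ steps. Hence statement (1) holds, and so does statement (2).

Assume statement (2). On those tori the distance to stationarity is at most $2n^{-2}$ at a time $t=\Theta(L^{1-\gamma}\log n)$. By monotonicity and (2), we get $\rho(t)\le4n^{-2}+e^{-\lfloor L/3\rfloor}$. For large $L$ this gives (4).

Assume statement (3). Comparison with the chains in $\Lambda$ gives $\limsup_t\rho(t)\le\beta(r)$ for every $r$, so $\rho(t)\to0$. Take $r=\lceil(2/c)\log(1/\rho(t))\rceil$ in the second bound in (3). Then $\rho(2t)\le\rho(t)^{3/2}$ for large $t$. So $\rho$ decays faster than any power, and (4) holds. □

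## 3 Analysis of Glauber Dynamics

In this section the dimension and the activities are arbitrary.

### 3.1 Disagreement Clusters

Fix a cube $\Lambda$ and $t\ge0$. Draw independently

- $\sigma$ from $\mu_\Lambda^+$ with activities $(ae^t,b)$;
- $\sigma'$ from $\mu_\Lambda^-$ with activities $(a,be^t)$.

Write $P_{\Lambda,t}$ for their joint law, and $P_t$ for its limit as $\Lambda\uparrow\mathbb Z^d$. The corresponding expectations are $E_{\Lambda,t}$ and $E_t$.

An even vertex is *open* if it lies in $\sigma$. An odd vertex is *open* if it lies in $\sigma'$. Let $\omega$ be the indicator vector of the open vertices.

The marginal weight of the even part $U$ of $\sigma$ is proportional to

$$(ae^t)^{|U|}(1+b)^{-|N(U)\cap(\Lambda\setminus\partial\Lambda)|},$$

where $N(U)$ is the neighborhood of $U$. This weight is positive and log-supermodular. The same holds for the odd part of $\sigma'$. Thus Theorem 1 applies to $\omega$. Moreover, for any event $A$ determined by $\omega$,

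$$\frac{d}{dt}P_{\Lambda,t}(A)=\sum_{x\in\Lambda}\mathrm{Cov}(1_A,\omega_x).\tag{5}$$

The law of $\omega$ increases with $t$ and decreases as $\Lambda$ grows.

Let $C_v$ be the connected component of $v$ in the symmetric difference of $\sigma$ and $\sigma'$. We take $C_v=\emptyset$ if the samples agree at $v$.

**Lemma 3** *For $v\in\Lambda$,*

$$E_{\Lambda,t}[s_v(\sigma)-s_v(\sigma')]=P_{\Lambda,t}(C_v\cap\partial\Lambda\ne\emptyset)+E_{\Lambda,t}\big[\tanh(t|C_v|/2);\ C_v\cap\partial\Lambda=\emptyset\big].$$

*Every component which meets $\partial\Lambda$ consists of open vertices.*

**Proof.** Adjacent vertices of the symmetric difference belong to different samples. So a component is either *positive*, with its even vertices in $\sigma$ and its odd vertices in $\sigma'$, or *negative*, with the roles reversed. The difference $s_v(\sigma)-s_v(\sigma')$ is the sign of $C_v$.

The boundary conditions force every component meeting $\partial\Lambda$ to be positive. On any other component $C$ we may exchange the two samples. This preserves all components and reverses the sign of $C$. The positive choice has $e^{t|C|}$ times the weight of the negative one, so the mean sign is $\tanh(t|C|/2)$. □

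Let $V_0$ consist of the origin and one of its neighbors. Every vertex is an even translate of exactly one member of $V_0$. Define

$$\theta(t)=\sum_{v\in V_0}P_t(\text{some neighbor of }v\text{ lies in an infinite open cluster}).$$

The following criterion underlies all our results. Its proof follows the sharpness argument of [9]. We will need the fact that its constant does not depend on $d$.

**Lemma 4** *If $\theta(\eta)<\eta/40$ for some $\eta\in(0,1]$, then $\beta(r)$ decays exponentially at the activities $(a,b)$.*

**Proof.** Let $A_r(v)$ be the event that an open path in $\Lambda_r(v)$ joins a neighbor of $v$ to $\partial\Lambda_r(v)$. Put $f_0=1$ and, for $r\ge1$,

$$f_r(t)=\sum_{v\in V_0}P_{\Lambda_{2r}(v),t}(A_r(v)),\qquad S_r=\sum_{i<r}f_i .$$

For fixed $k$ and $r\ge k$ we have $A_r(v)\subseteq A_k(v)$. Letting first $r$ and then $k$ tend to infinity gives $\limsup_rf_r(\eta)\le\theta(\eta)$. Hence there is $r_0\ge2$ such that $f_r\le1/2$ on $[0,\eta]$ for all $r\ge r_0$.

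For $1\le k\le r$, consider the following decision tree. It reads all of $\partial\Lambda_k(v)$. It then repeatedly reads the vertices of $\Lambda_r(v)$ adjacent to open vertices already found. This determines $A_r(v)$, since any witnessing path meets $\partial\Lambda_k(v)$.

Let $x\in\Lambda_r(v)$, and put $j=\big|\,\|x-v\|_\infty-k\,\big|$ and $i=\lfloor j/2\rfloor$. If $i\ge1$, the tree reads $x$ only when $A_i(x)$ occurs. Also $\Lambda_{2i}(x)\subseteq\Lambda_{2r}(v)$. By monotonicity in the cube, $x$ is read with probability at most $f_i$. This bound is trivial when $i=0$.

As $k$ varies, each value of $i$ occurs at most four times. So the average over $k$ of the probability of reading $x$ is at most $4S_r/r$. Averaging Theorem 1 over $k$ and using (5), we obtain

$$f_r'\ge\frac{r}{8S_r}f_r\qquad\text{on }[0,\eta],\quad r\ge r_0.\tag{6}$$

Since $f_i/S_i\ge\log(S_{i+1}/S_i)$, it follows that

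$$\sum_{i=r_0}^r\frac{f_i'}i\ge\frac18\log\frac{S_{r+1}}{2r_0}.$$

Integrating over $[\eta/2,\eta]$ gives

$$\frac\eta{16}\log\frac{S_{r+1}(\eta/2)}{2r_0}\le\sum_{i=r_0}^r\frac{f_i(\eta)}i\le(\theta(\eta)+o(1))\log r .$$

Therefore $S_r(\eta/2)\le\sqrt r$ for large $r$.

Now integrate (6) over $[\eta/4,\eta/2]$. This gives $f_r(\eta/4)\le e^{-\eta\sqrt r/32}$ for large $r$, so $S_r(\eta/4)$ is bounded. Integrating (6) over $[0,\eta/4]$ then shows that $f_r(0)$ decays exponentially.

Finally, Lemma 3 with $t=0$ gives $\beta(2r)\le f_r(0)$, and $\beta$ is nonincreasing. □

### 3.2 Analysis

We first show that linear response implies the hypothesis of Lemma 4. Write $v\leftrightarrow\infty$ if $v$ lies in an infinite open cluster, and set

$$D_v(t)=E_t[s_v(\sigma)-s_v(\sigma')].$$

An open path with at least two vertices lies in the symmetric difference. By monotonicity in the cube, for all large $\Lambda$ we therefore have

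$$P_{\Lambda,t}(C_v\cap\partial\Lambda\ne\emptyset)\ge P_t(v\leftrightarrow\infty).$$

Letting $\Lambda$ grow in Lemma 3, we get for every $k$

$$D_v(t)\ge P_t(v\leftrightarrow\infty)+E_t\big[\tanh(t|C_v|/2);\ |C_v|\le k\big].\tag{7}$$

Assume linear response, and let $\mu$ be the Gibbs measure. The definition gives

$$D_v(t)=t\chi_v+o(t),\qquad\chi_v=\sum_w\mathrm{Cov}_\mu(s_v,s_w)<\infty.\tag{8}$$

In particular $P_0(v\leftrightarrow\infty)\le D_v(t)\to0$. So under $P_0=\mu\otimes\mu$ there is no infinite positive component. By symmetry there is no infinite negative one either.

Exchanging the samples on a finite component preserves $\mu\otimes\mu$, by the Gibbs property. Hence distinct components have uncorrelated signs, and

$$2\,\mathrm{Cov}_\mu(s_v,s_w)=E_0\big[(s_v(\sigma)-s_v(\sigma'))(s_w(\sigma)-s_w(\sigma'))\big]=P_0(w\in C_v).$$

Summing over $w$ gives $\chi_v=\frac12E_0|C_v|$.

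By uniqueness, $P_t\to P_0$ weakly as $t\downarrow0$. Divide (7) by $t$ and use (8) to get

$$\limsup_{t\downarrow0}\frac{P_t(v\leftrightarrow\infty)}t\le\frac12E_0\big[|C_v|;\ |C_v|>k\big].$$

The right side tends to zero as $k\to\infty$. Since

$$\theta(t)\le\Delta\sum_{v\in V_0}P_t(v\leftrightarrow\infty),\tag{9}$$

we conclude that $\theta(t)=o(t)$. By Lemma 4, $\beta$ decays exponentially.

Next suppose that $\beta$ decays exponentially. By Lemma 2 it does so uniformly near $(a,b)$. On a torus, conditioning outside a cube about $v$ gives

$$|\mathrm{Cov}(\xi_v,\xi_w)|\le\beta(\|v-w\|_\infty-1)\qquad(w\ne v).$$

So the torus covariances have a summable bound, uniform in $L$ and in nearby activities.

Finally suppose that such a bound is given. The derivatives of the torus densities with respect to $\log a$ and $\log b$ are sums of covariances. These densities are therefore uniformly Lipschitz in the neighborhood.

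For fixed $b$, the values of $a$ giving uniqueness are dense, and at these values the torus densities converge. Squeezing $\mu^\pm$ between the measures at such values shows that $\mu^+$ and $\mu^-$ have the same one-site marginals throughout the neighborhood. Since they are ordered, they are equal.

Consequently the torus covariances converge to functions which are continuous in the activities. By dominated convergence, the finite-volume derivative identities pass to the limit. This is linear response.

Together with Lemma 2, these three implications prove our first result.

**Theorem 5** *Let $d\ge2$ and $\lambda_e,\lambda_o>0$. The following are equivalent.*

1. *The Glauber dynamics on even tori has mixing time $O(n\log n)$.*
2. *The boundary effect $\beta(r)$ decays exponentially.*
3. *There is a summable function $F$ on $\mathbb Z^d$ such that $|\mathrm{Cov}(\xi_v,\xi_{v+z})|\le F(z)$ on every even torus, for all $v$, all $z\in(-L/2,L/2]^d\cap\mathbb Z^d$ and all pairs of activities in a neighborhood of $(\lambda_e,\lambda_o)$.*
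4. *Linear response holds at $(\lambda_e,\lambda_o)$.*

*If these conditions fail, then for every $\gamma>0$ the mixing time exceeds $nL^{1-\gamma}$ for all large even $L$.*

The upper bound was proved for the coalescence time of the identity coupling. Under the same conditions, monotone coupling from the past [21] therefore produces exact samples in $O(n\log n)$ expected updates.

## 4 Unequal Activities

We now verify the criterion of Lemma 4 directly. A unit translation exchanges the two activities, so we assume $a>b$. The first theorem treats activities well above $1/d$.

**Theorem 6** *Let $d\ge2$, $a>b>0$ and $\alpha=\Delta a/(1+a)$. The conditions of Theorem 5 hold if*

$$\min\{1,\log(a/b)\}\ge\frac{60\log(2+\alpha)}{\alpha}.$$

For example, when $a\ge1$ and $d$ is large, a ratio of $1+O(\log d/d)$ suffices.

**Proof.** Put $\epsilon=\min\{1,\log(a/b)\}$, $\eta=\epsilon/3$ and $b'=ae^{-\epsilon/3}$. On an even torus, summing over the odd vertices gives

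$$Z(a,b')=(1+a)^{n/2}\ E\prod_{u\text{ odd}}\big(1+b'\,1\{N(u)\text{ vacant}\}\big).$$

In this expectation the even vertices are occupied independently with probability $a/(1+a)$.

Finner's inequality [10] states that $E\prod F_u\le\prod(EF_u^\Delta)^{1/\Delta}$ for nonnegative functions of independent variables, provided each variable occurs in at most $\Delta$ of the functions. It yields

$$\log Z(a,b')\le\frac n2\log(1+a)+\frac n{2\Delta}\left(\frac{1+b'}{1+a}\right)^\Delta\le\frac n2\log(1+a)+\frac n{2\Delta}e^{-\alpha\epsilon/4}.$$

The first bound is a form of the inequality of Kahn [15] and Galvin and Tetali [11]. The second uses $1-e^{-\epsilon/3}\ge\epsilon/4$.

Choose $b_1\in(ae^{-2\epsilon/3},ae^{-\epsilon/2})$ such that uniqueness holds at $(a,b_1)$. Let $y$ be the probability that an odd vertex is occupied in that Gibbs measure. We have $Z(a,b_1)\ge(1+a)^{n/2}$ and $\log(b'/b_1)\ge\epsilon/6$. Since $\log Z$ is convex in $\log b$, passing to the limit gives

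$$\Delta y\le(6/\epsilon)e^{-\alpha\epsilon/4}.$$

Because $be^\eta<b_1$, under $P_\eta$ an odd vertex is open with probability at most $y$. An even vertex is open with probability at most $2\alpha/\Delta$, independently of the odd vertices.

If an even vertex is adjacent to an infinite open cluster, it has an open neighbor. If an odd vertex is, it has an open neighbor which itself has an open neighbor. Therefore

$$\theta(\eta)\le(1+2\alpha)\Delta y\le(6/\epsilon)(1+2\alpha)(2+\alpha)^{-15}.$$

The hypothesis implies $1/\epsilon\le\alpha$. Also $720(1+2\alpha)\alpha^2<(2+\alpha)^{15}$. So $\theta(\eta)<\epsilon/120=\eta/40$, and Lemma 4 applies. □

**Theorem 7** *There is $d_0$ such that the conditions of Theorem 5 hold whenever $d\ge d_0$ and $\lambda_e,\lambda_o>0$ satisfy*

$$\max\{\lambda_e/\lambda_o,\ \lambda_o/\lambda_e\}\ge1+d^{-1/40}.$$

*In particular, the Gibbs measure on $\mathbb Z^d$ is unique for these activities.*

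**Proof.** Set

$$\epsilon=\Delta^{-1/40},\qquad\eta=\epsilon^8,\qquad S=2\epsilon^{-2}.$$

Throughout the proof $d$ is large and all implied constants are absolute. We have $\log(a/b)\ge\epsilon$.

If $\alpha\ge\epsilon^{-2}$, Theorem 6 applies. So assume $\alpha<\epsilon^{-2}$. Then the activities $(ae^t,be^{-t})$ are at most $S/\Delta=O(\epsilon^{38})$ for $|t|\le2\eta$.

*Choosing two nearby measures.* Let $\nu_t$ be the Gibbs measure at $(ae^t,be^{-t})$ when it is unique, and put

$$\chi(t)=\sum_{v\in V_0}\sum_w\mathrm{Cov}_{\nu_t}(s_v,s_w).$$

On a torus, the corresponding sum is the derivative of $\sum_{v\in V_0}E s_v$, and all its terms are nonnegative. Each $Es_v$ varies by at most $S/\Delta$. Fatou's lemma gives

$$\int_{-2\eta}^{2\eta}\chi(t)\,dt\le2S/\Delta .$$

Hence there are points of uniqueness $t_1\in[\eta,2\eta]$ and $t_2\in[-2\eta,-\eta]$ with

$$\chi(t_i)\le\frac{2S}{\Delta\eta}=O(\epsilon^{30}).\tag{10}$$

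Let $X_i/\Delta$ and $Y_i/\Delta$ be the occupation probabilities of an even and an odd vertex under $\nu_{t_i}$. Then

$$S\ge X_1\ge X_2\ge Y_2\ge Y_1.\tag{11}$$

To see that $X_2\ge Y_2$, note that the even activity is still the larger one at $t_2$. Exchanging the two activities lowers the measure, and it also exchanges the two densities. The other comparisons follow from monotonicity in $t$.

*Equations for the densities.* The probability that $v$ is occupied is $\lambda_v/(1+\lambda_v)$ times the probability that $N(v)$ is vacant. Apply (1) to the vertices of $N(v)$, adding them one at a time. This gives

$$\Big|\Pr(N(v)\text{ vacant})-\prod_{w\in N(v)}\Pr(w\text{ vacant})\Big|\le\sum_{\substack{w,w'\in N(v)\\ w\ne w'}}\mathrm{Cov}(\xi_w,\xi_{w'})\le2\chi(t_i).$$

The last step holds because each nonzero difference $w'-w$ occurs at most twice.

Put $A=\Delta a$ and $B=\Delta b$, so that $B\le e^{-\epsilon}A$. Using (10) and $S\eta=O(\epsilon^6)$, we obtain

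$$X_i=Ae^{-Y_i}+O(\epsilon^6),\qquad Y_i=Be^{-X_i}+O(\epsilon^6).\tag{12}$$

The limiting equations can have three solutions. The inequality $X_2\ge Y_2$ selects a stable one, as we show next.

*Stability.* We claim that

$$X_2Y_2\le1-\epsilon/4.\tag{13}$$

Write $X=X_2$, $Y=Y_2$ and $g(z)=ze^{-z}$. We may assume $XY\ge1/2$. Then $X\ge1/\sqrt2$ and $Y\ge1/(2S)$. By (12) we also have $e^{-Y}\ge1/(2S)$. So $g(Y)\ge\epsilon^4/16$.

Again by (12),

$$g(Y)=Be^{-X-Y}+O(\epsilon^6)\le e^{-\epsilon}g(X)+O(\epsilon^6).$$

The error is $O(\epsilon^2)g(Y)$, so $g(Y)\le e^{-\epsilon/2}g(X)$.

Write $X=re^w$ and $Y=re^{-w}$, where $w\ge0$ by (11). The last inequality becomes

$$r\sinh w\le w-\epsilon/4.$$

In particular $w>0$. If $w\le1$, this gives $r\le1-\epsilon/4$. If $w\ge1$, it gives $r\le1/\sinh1<0.86$. Since $XY=r^2$, we have proved (13).

We next compare $X_1$ with $X_2$. Let $H(u)=A\exp(-Be^{-u})$. By (12), $X_i=H(X_i)+O(\epsilon^4)$. Also $H'(u)=A\,g(Be^{-u})$.

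By (11)–(13), we have $Be^{-X_2}=Y_2+O(\epsilon^6)<1$. Since $g$ increases on $[0,1]$, for all $u\ge X_2$ we get

$$H'(u)\le H'(X_2)=X_2Y_2+O(\epsilon^4)\le1-\epsilon/5.$$

Thus $X_1-X_2\le(1-\epsilon/5)(X_1-X_2)+O(\epsilon^4)$, and so $X_1-X_2=O(\epsilon^3)$. Combining this with (13), we find

$$(X_1+\epsilon^4)(Y_2+\epsilon^4)\le1-\epsilon/6.\tag{14}$$

*Counting open paths.* Draw $\sigma$ from $\nu_{t_1}$ and $\sigma'$ from $\nu_{t_2}$ independently, and define open vertices as before. This open set stochastically dominates the one under $P_\eta$.

Condition on the odd part of $\sigma$ and the even part of $\sigma'$. Call this information the *environment*. Given the environment, vertices are open independently, with probabilities $\pi(w)\le S/\Delta$. We have $\pi(w)=0$ when $w$ has an occupied neighbor in the relevant sample, that is, when $w$ is blocked in the terminology of [16]. Otherwise $\pi(w)$ depends only on the parity of $w$.

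Put

$$W(v)=\sum_{w\in N(v)}\pi(w)\le S.$$

Its mean is $X_1$ for odd $v$ and $Y_2$ for even $v$. Call $v$ *bad* if $W(v)$ exceeds its mean by more than $\epsilon^4$, and *good* otherwise.

The variable $W(v)$ depends on one sample only, through vertices $u$ with the parity of $v$. Changing the state of $u$ changes $W(v)$ by at most $k_uS/\Delta$, where $k_u=|N(u)\cap N(v)|$. We have $k_v=\Delta$ and $k_u\le2$ otherwise, while $\sum_uk_u=\Delta^2$. So $\sum_uk_u^2\le3\Delta^2$.

Use (1), (10) and $k_uk_{u'}\le(k_u^2+k_{u'}^2)/2$. These give

$$\mathrm{Var}\,W(v)\le3S^2\max_i\chi(t_i)=O(\epsilon^{26}).$$

By Chebyshev's inequality,

$$\Pr(v\text{ is bad})=O(\epsilon^{18}).\tag{15}$$

Fix any environment, any vertex $z$ and any $k\ge1$. Consider the self-avoiding paths $z,z_1,\dots,z_k$ in which $z_1,\dots,z_k$ are good. Summing out their vertices from the last to the first and using (14), we obtain

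$$\sum_{\text{paths}}\ \prod_{i=1}^k\pi(z_i)\le S(S+1)(1-\epsilon/6)^{\lfloor(k-1)/2\rfloor}.\tag{16}$$

So almost surely there is no infinite open path of good vertices. The sum of (16) over $k$ is $O(S^2/\epsilon)=O(\epsilon^{-5})$.

It follows that if $v\leftrightarrow\infty$, some open path leads from $v$ to a bad vertex $z$ and has all its other vertices good. We allow $z=v$. By invariance under even translations, the expected number of such paths starting in $V_0$ equals the expected number ending in $V_0$. Reading the latter paths backwards from $z$, and using (15) and (16), gives

$$\sum_{v\in V_0}\Pr(v\leftrightarrow\infty)\le\sum_{z\in V_0}\Pr(z\text{ is bad})\cdot\frac S\Delta\cdot O(\epsilon^{-5})=\frac{O(\epsilon^{11})}\Delta .$$

By (9) and the stochastic domination, $\theta(\eta)=O(\epsilon^{11})$. For large $d$ this is less than $\eta/40=\epsilon^8/40$. Lemma 4 completes the proof. □

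## 5 Comments on Extension to Nearly Equal Activities

We have not optimized the exponent $1/40$. The proof cannot, however, reach every ratio in a fixed dimension. Lemma 4 moves one sample a distance $\eta$ toward the odd phase. At activities where the two phases coexist on the diagonal, $\eta$ must be smaller than $\log(a/b)$. The density of bad vertices must then be smaller still, whereas (15) bounds it only by a power of $1/d$. The full conjecture of van den Berg and Steif remains open for $d\ge3$.

Theorem 5 suggests an intermediate question in every dimension. For almost every pair of activities the Gibbs measure is unique. The covariances are summable almost everywhere, by the Fatou argument preceding (10). The densities have partial derivatives almost everywhere, since they are monotone in each activity. Thus $O(n\log n)$ mixing for almost every pair of activities is equivalent to these derivatives agreeing with the covariance sums almost everywhere. We do not know how to prove this.

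## References

[1] M. Aizenman and R. Holley. Rapid convergence to equilibrium of stochastic Ising models in the Dobrushin–Shlosman regime. In *Percolation Theory and Ergodic Theory of Infinite Particle Systems*, pages 1–11. Springer, 1987.

[2] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

[3] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics*, 152:161–166, 1993.

[4] J. van den Berg and J. E. Steif. Percolation and the hard-core lattice gas model. *Stochastic Processes and their Applications*, 49:179–197, 1994.

[5] S. Cannon, T. Helmuth, and W. Perkins. Pirogov–Sinai theory beyond lattices. arXiv:2411.07809, 2024.

[6] Z. Chen, K. Liu, and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. In *STOC*, 2021.

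[7] X. Chen, J. Liu, and Y. Yin. Uniqueness and rapid mixing in the bipartite hardcore model. In *FOCS*, 2023.

[8] D. Dereudre and P. Houdebert. Sharp phase transition for the continuum Widom–Rowlinson model. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57, 2021.

[9] H. Duminil-Copin, A. Raoufi, and V. Tassion. Sharp phase transition for random-cluster and Potts models via decision trees. *Annals of Mathematics*, 189:75–99, 2019.

[10] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20:1893–1901, 1992.

[11] D. Galvin and P. Tetali. On weighted graph homomorphisms. In *Graphs, Morphisms and Statistical Physics*, DIMACS Series 63. AMS, 2004.

[12] H.-O. Georgii, O. Häggström, and C. Maes. The random geometry of equilibrium phases. In *Phase Transitions and Critical Phenomena*, volume 18. Academic Press, 2001.

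[13] D. Hadas and R. Peled. On the critical fugacity of the hard-core model on regular bipartite graphs. arXiv:2603.27144, 2026.

[14] O. Häggström. Ergodicity of the hard-core model on $\mathbb Z^2$ with parity-dependent activities. *Arkiv för Matematik*, 35:171–184, 1997.

[15] J. Kahn. An entropy approach to the hard-core model on bipartite graphs. *Combinatorics, Probability and Computing*, 10:219–237, 2001.

[16] M. Luby and E. Vigoda. Fast convergence of the Glauber dynamics for sampling independent sets: Part I. Technical Report TR-99-002, International Computer Science Institute, 1999.

[17] F. Martinelli and E. Olivieri. Approach to equilibrium of Glauber dynamics in the one phase region. I. The attractive case. *Communications in Mathematical Physics*, 161:447–486, 1994.

[18] C. M. Newman. Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics*, 74:119–128, 1980.

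[19] R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005.

[20] R. Peled and Y. Spinka. Long-range order in discrete spin systems. arXiv:2010.03177, 2020.

[21] J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[22] B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. *Communications in Mathematical Physics*, 77:111–126, 1980.

[23] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.

[24] The critical activity of the lattice hard-core model. Preprint, arXiv:2612.37337, 2026.
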